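# Overfitting in Robust Multiclass Classification: The Plane versus Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

How far above chance can $k$ robust accuracy queries push the score on $n$ test examples with uniformly random labels from $m$ classes, when the perturbation sets overlap? We answer this for visible features whose density is bounded above and below on a cube of fixed intrinsic dimension $d\ge2$. Let $r$ be the perturbation radius, and suppose that $\mu=nr^d/m$ is at least a large constant times $\log m$. In the plane, the non-robust rate $\sqrt{k/(mn)}$ is multiplied by $\exp(-\Theta(\mu^{2/3}))$. For $d\ge3$ it is multiplied by $\exp(-\Theta(m\mu))$, and a second term $(k/n)\exp(-\Theta(\mu))$ appears. These terms saturate at $k=n/m$, and add to the bias of order $1/\sqrt{mn}$ that constant classifiers already achieve. Our upper and lower bounds match up to logarithmic factors and the constants in the exponents.

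## 1 Introduction

An analyst who repeatedly evaluates models on one test set can eventually fit its noise. For standard accuracy, $k$ queries and $m$ equally likely classes, the resulting bias is $\tilde\Theta(\sqrt{k/(mn)})$ when $k\le n/m$ [2, 3]. Xu and Liu [1] asked what happens when each query returns *robust* accuracy. Their upper bound is the non-robust one. Their lower bound multiplies the non-robust accuracy, including its baseline $1/m$, by a distribution-dependent factor $\Phi\le1$. After the baseline is subtracted, this gives no information unless $\Phi$ is very close to one. It therefore remained unknown how much robustness protects a test set once perturbation sets overlap.

We determine this protection, up to logarithms and constants in exponents, in the model of [1]. We assume a feature density bounded above and below in a fixed dimension $d\ge2$, and a radius with $nr^d\ge C_0m\log m$. For a fixed number of classes, every radius $r\le1$ is covered. The plane behaves differently from all higher dimensions. For example, when $nr^d/m$ is a large constant times $\log n$, planar features can be overfitted almost as much as in the non-robust problem. In dimension three or more, no number of queries then achieves more than a constant times the bias of the best constant classifier.

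### 1.1 Related works

**Test set reuse.** Feldman, Frostig and Hardt [2] bounded the multiclass bias by a description length argument, in the spirit of [4]. Acharya and Suresh [3] matched that bound up to logarithms. Their attack optimizes disjoint blocks of examples independently, and our attacks build on it. Recent work considers benchmarks with richer feedback [5].

**Adversarial robustness.** We use the corrupted hypotheses of [6]. For two classes, the best robust accuracy on a labelled sample is given by a maximum bipartite matching [7]. Minimax rates for nonparametric robust learning are studied in [8], where the test set is not reused.

**Random fields and matchings.** Imry and Ma [9] identified dimension two as critical for the competition between random bulk gains and boundary costs. See [10, 14] for rigorous results in higher dimensions. The full-information versions of our exponents come from this literature. The power $2/3$ corresponds to the planar matching theorem of Leighton and Shor [11] and the correlation length of Ding and Wirth [13]. The power $1$ corresponds to the matching theorem of Shor and Yukich [12]. These works optimize with all the data in hand. Our contribution is to determine what can be done with $k$ queries, uniformly in the number of classes.

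## 2 Summary of our results

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $z(U)=\sum_{b\in U}z_b$. Logarithms are natural. Positive constants $c,C,c_1,C_0,\dots$ depend only on the parameters $d,\beta$ of Assumption 1, unless stated otherwise. Unnumbered constants may change between occurrences.

### 2.1 Problem formulation

We follow [1]. The test set is $S=\{(x_i,Y_i)\}_{i=1}^n$. Its features are i.i.d., and its labels are independent and uniform on $[m]$, independently of the features, with $m\ge2$. Each feature $x$ has a perturbation set $\mathcal U(x)\subset\mathcal X$. The robust accuracy of $f:\mathcal X\to[m]$ is
$$\mathrm{Acc}_{\mathcal U}(f;S)=\frac1n\sum_{i=1}^n\mathbb 1\{f(x')=Y_i\text{ for all }x'\in\mathcal U(x_i)\}.$$
A $k$-query algorithm, $k\ge1$, sees the features. It obtains the robust accuracies of $k$ adaptively chosen classifiers and then outputs a classifier $\hat f$. Let $h_{\mathcal U}(k,n,m)$ be the largest value of $\mathbb E\,\mathrm{Acc}_{\mathcal U}(\hat f;S)$ over such algorithms, and put
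$$\mathrm{Bias}=h_{\mathcal U}(k,n,m)-1/m .$$

**Assumption 1.** Let $d\ge2$, $\beta\ge1$ and $0<r\le1$. The features have the form $\phi(u)$, where $\phi:[0,1]^d\to\mathcal X$ is injective and $u$ has a density with values in $[1/\beta,\beta]$. Moreover, $\mathcal U(\phi(u))$ and $\mathcal U(\phi(u'))$

- (a) intersect if $\|u-u'\|_\infty\le r/\beta$;
- (b) are disjoint if $\|u-u'\|_\infty>\beta r$.

This holds with $\beta=2d$ for uniform features on $[0,1]^d$ and $\ell_p$ balls of radius $r$, for every $p\in[1,\infty]$. It also holds for norm balls around a bi-Lipschitz image of the cube in a space of any dimension. Thus $d$ is the intrinsic dimension, and the ambient dimension does not enter our constants.

Throughout, we use
$$\lambda=nr^d,\qquad \mu=\lambda/m,\qquad N=n/m,\qquad K=k\log(n+1),\qquad \psi(k)=\min\{\sqrt{kN},N\}.$$
Up to constants, $\lambda$ is the expected number of test points in a cube of side $r$, and $\mu$ is the expected number with a given label.

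### 2.2 Our main results

**Theorem 1** (Informal). *Suppose that Assumption 1 holds and $\mu\ge C_0\log m$. Put $k_*=\min\{k,n/m\}$. For $d=2$,*
$$\mathrm{Bias}=\tilde\Theta\Big(\frac1{\sqrt{mn}}\Big)+\tilde\Theta\Big(\sqrt{\frac{k_*}{mn}}\Big)\,e^{-\Theta(\mu^{2/3})}.$$
*For $d\ge3$,*
$$\mathrm{Bias}=\tilde\Theta\Big(\frac1{\sqrt{mn}}\Big)+\tilde\Theta\Big(\frac{k_*}{n}\Big)\,e^{-\Theta(\mu)}+\tilde\Theta\Big(\sqrt{\frac{k_*}{mn}}\Big)\,e^{-\Theta(m\mu)}.$$

The precise statements are Theorems 2–4. The upper bounds lose only a factor $\sqrt{\log m}$ in the first term, and the replacement of $k$ by $k\log(n+1)$ in the others.

Two consequences illustrate the theorem.

- Let $\mu=C\log n$ with $C$ large. In the plane, the bias is at least $n^{-o(1)}\sqrt{k_*/(mn)}$. For $d\ge3$, it is $O(\sqrt{\log m/(mn)})$ for every $k$.
- Let $d\ge3$ and $m\mu\ge C\log n$. The last term is then negligible. The remaining dependence on $k$ is linear, and the square-root law of the non-robust problem disappears.

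For a fixed number of classes, the result takes a simpler form and covers small radii too.

**Corollary 1.** *Suppose that Assumption 1 holds and $n\ge m$. Let $\alpha=2/3$ if $d=2$, and $\alpha=1$ if $d\ge3$. With constants depending on $d,\beta,m$,*
$$\frac c{\sqrt n}+c\min\Big\{\sqrt{\frac kn},1\Big\}e^{-C\lambda^\alpha}\le\mathrm{Bias}\le\frac C{\sqrt n}+C\min\Big\{\sqrt{\frac Kn},1\Big\}e^{-c\lambda^\alpha}.$$

### 2.3 Overview of our techniques

The guiding heuristic is that of [9]. Changing the predicted label on a region of side $\ell r$ gains a fluctuation of order $\sqrt{\mu\ell^d}$. It loses about $\mu\ell^{d-1}$ examples near the new decision boundary. These quantities have the same dependence on $\ell$ exactly when $d=2$.

- Both upper bounds start from a random-field problem with a perimeter penalty (Lemma 2). The algorithm sees the features and can run its boundaries through sparse places. A contour argument shows that this affects only an $e^{-c\lambda}$ fraction of the points.
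- In the plane, we split the scales into three ranges. The query budget controls the fine range, and coarse fluctuations are small. The perimeter pays for a window of $c\mu^{2/3}$ dyadic scales between them. Scale invariance lets us position this window according to $k$.
- For $d\ge3$, profitable regions are exponentially rare, but a few bits suffice to name one. Counting transcripts therefore cannot give the factor $e^{-c\mu}$ in the linear term. Lemma 4 uses the additivity of the answers to show that queries cannot locate rare fluctuations efficiently.
- The planar attack measures blocks and then selects a union of them by a minimum cut computation. The attacks for $d\ge3$ inspect separated sites or use isolated test points.

### 2.4 Discussion

All our attacks choose their queries in advance. In the range of Theorem 1, adaptive choice of queries can therefore affect only logarithmic factors and the constants in the exponents.

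We do not determine those constants, and we do not remove the logarithm in $K$. We also leave aside $d=1$, densities that approach zero, and the range $\mu<C_0\log m$ when $m$ grows.

## 3 Proofs of main results

We identify each feature with its preimage in the cube and measure distances in $\ell_\infty$. The corrupted hypothesis [6] of $f$ is
$$\kappa(f)(x)=\begin{cases}y,&f\text{ equals }y\text{ throughout }\mathcal U(x),\\ \perp,&f\text{ is not constant on }\mathcal U(x).\end{cases}$$
Thus $n\,\mathrm{Acc}_{\mathcal U}(f;S)=\sum_i\mathbb 1\{\kappa(f)(x_i)=Y_i\}$.

For a finite $U\subset\mathbb Z^2$, let $\mathrm{per}(U)$ count the edges of $\mathbb Z^2$ with exactly one end in $U$. For $z\in\mathbb R^{[L]^2}$, define
$$M(z)=\max_{\emptyset\ne U\subset[L]^2}\frac{z(U)}{\mathrm{per}(U)} .$$
Both planar bounds use the greedy lattice animal theorem.

**Lemma 1** (Ding and Wirth [13], building on [11]). *If $L\ge2$ and $g$ has i.i.d. standard Gaussian entries, then*
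$$c\log^{3/4}L\le\mathbb EM(g)\le C\log^{3/4}L .$$

It is equivalent to state this for connected sets, since both $z(U)$ and $\mathrm{per}(U)$ add over components. One may also require the set to contain the centre of the box: by Gaussian concentration, varying this anchor costs only $O(\sqrt{\log L})$.

### 3.1 Upper bounds

**Theorem 2.** *Suppose that Assumption 1 holds and $\mu\ge C_0\log m$. For $d=2$,*
$$n\,\mathrm{Bias}\le C\sqrt{N\log m}+C\psi(K)e^{-c\mu^{2/3}}.$$
*For $d\ge3$,*
$$n\,\mathrm{Bias}\le C\sqrt{N\log m}+C\min\{K,N\}e^{-c\mu}+C\psi(K)e^{-c\lambda}.$$

We may fix the random bits of the algorithm. Given the features, its output is then a function of the list $\tau$ of answers, which has at most $e^K$ possible values. Put $\zeta_{i,y}=\mathbb 1\{Y_i=y\}-1/m$. We take $C_0$ large enough that $\mu\ge1$, and hence $m\le\lambda$.

Let $R$ be the smallest power of two with $R\ge2\beta/r$. Divide the cube into $R^d$ cells, and join cells that share a face. For a set $A$ of cells, $\partial A$ is the set of edges of this grid with exactly one end in $A$.

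Let $Q_i$ be the cell of $x_i$, and let $n_Q$ count the test points in $Q$. Then $c\lambda\le\mathbb En_Q\le C\lambda$ and $cN\le\mu R^d\le CN$.

**Lemma 2.** *There are a set $\mathcal B$ of cells, determined by the features, and sets of cells $A_1,\dots,A_m$, determined by the features and $\tau$, with the following properties.*

1. *Every cell satisfies $\Pr\{Q\in\mathcal B\}\le Ce^{-c\lambda}$.*
2. *A cell outside $\mathcal B$ contains at most $C\lambda$ test points and belongs to at most one $A_y$.*
3. *Put $\xi_y(Q)=\sum_{i:Q_i=Q}\zeta_{i,y}$ for $Q\notin\mathcal B$, and $\xi_y(Q)=0$ otherwise. Then*
$$\mathbb E\big[n\,\mathrm{Acc}_{\mathcal U}(\hat f;S)\big]-N\le\mathbb E\sum_y\big[\xi_y(A_y)-c_1\mu|\partial A_y|\big]+C\psi(K)e^{-c\lambda}.\tag{1}$$

*Proof.* By Assumption 1(a), test points in equal or adjacent cells cannot have two different corrupted labels in $[m]$. Let $\sigma(Q)$ be the common value of $\kappa(\hat f)$ on the test points of $Q$ that are not mapped to $\perp$. Put $\sigma(Q)=\perp$ if there are none. Then
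$$n\,\mathrm{Acc}_{\mathcal U}(\hat f;S)-N\le\sum_{i:\sigma(Q_i)\ne\perp}\zeta_{i,\sigma(Q_i)}-\frac1m\sum_{Q:\sigma(Q)=\perp}n_Q.\tag{2}$$

*The exceptional cells.* Call a cell *light* if $n_Q<\frac12\mathbb En_Q$, and *heavy* if $n_Q>2\mathbb En_Q$. Call an edge *weak* if it has a light end. A *bond* is a minimal nonempty edge cut, so both its sides are connected. Its *interior* is its smaller side, with ties broken by a fixed rule. A bond is weak if at least half its edges are weak. Let $\mathcal B$ consist of the heavy cells and the interiors of all weak bonds.

There are at most $C^j$ bonds with $j$ edges whose interior contains a given cell $Q$. To see this, first note that a bond is connected when edges on a common unit square are regarded as neighbours, as in [17]. Otherwise a nonempty proper part of it would meet every unit square in an even number of edges. Unit squares generate the cycle space, so this part would be a smaller cut.

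Next, the grid isoperimetric inequality [18] bounds the interior by $Cj^{d/(d-1)}\le Cj^2$ cells. The bond therefore has an edge within distance $Cj^2$ of $Q$. A bounded-degree graph has at most $C^j$ connected $j$-sets through a given vertex, and the count follows.

A weak bond with $j$ edges has at least $j/(4d)$ light cells among its at most $2j$ ends. Any $t$ specified cells are all light with probability at most $e^{-c\lambda t}$, by the Chernoff bound for their total count. Hence
$$\Pr\{Q\in\mathcal B\}\le e^{-c\lambda}+\sum_{j\ge1}C^j4^je^{-c\lambda j/(4d)}\le Ce^{-c'\lambda}.$$
This proves property 1.

*The sets $A_y$.* Decompose the cut $\partial\sigma^{-1}(y)$ into disjoint bonds. Let $A_y$ be the symmetric difference of $\sigma^{-1}(y)$ with the interiors of the weak bonds in this decomposition. Then $A_y$ agrees with $\sigma^{-1}(y)$ outside $\mathcal B$, which gives property 2.

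The cut $\partial A_y$ is the union of the remaining bonds. Its size is thus at most twice the number of non-weak edges in $\partial\sigma^{-1}(y)$. Each such edge joins a cell labelled $y$ to a non-light cell labelled $\perp$. It follows that
$$\frac1m\sum_{\sigma(Q)=\perp}n_Q\ge c_1\mu\sum_y|\partial A_y|.$$

The points outside $\mathcal B$ contribute exactly $\sum_y\xi_y(A_y)$ to the first sum in (2). Let $n_{\mathcal B}$ count the other points. Given the features, their expected contribution is at most $\min\{\sqrt{Kn_{\mathcal B}},n_{\mathcal B}\}$, by Hoeffding's maximal inequality over the values of $\tau$.

Cauchy–Schwarz and property 1 give $\mathbb En_{\mathcal B}\le Cne^{-c\lambda}$. By concavity, the contribution is at most $Cm\psi(K)e^{-c\lambda}$ after decreasing $c$. Since $m\le\lambda$, the factor $m$ is absorbed into the exponential. ∎

We record two estimates for dyadic boxes $G$ of cells. Write $\theta_y(G)=|A_y\cap G|/|G|$.

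Given the features, $\xi_y(G)$ is a sum of independent centred variables bounded by one, with variance at most $C\mu|G|$. Since $\mu\ge\log m$, Bernstein's inequality bounds the conditional mean of $\max_y|\xi_y(G)|$ by $C\sqrt{\mu|G|\log m}$. Also,
$$\sum_y\theta_y(G)\le1+m|\mathcal B\cap G|/|G|.$$
The right side depends only on the features and has mean at most $C$. Therefore
$$\mathbb E\sum_y\theta_y(G)\xi_y(G)\le C\sqrt{\mu|G|\log m}.\tag{3}$$

The second estimate is the discrete Poincaré inequality. If $w$ is a function with mean $\bar w$ on a grid box $G$ of side $\ell$, then
$$\sum_{Q\in G}|w(Q)-\bar w|\le C\ell\,\mathrm{TV}_G(w),\tag{4}$$
where $\mathrm{TV}_G(w)$ sums $|w(Q)-w(Q')|$ over the edges inside $G$.

#### The plane

We first transfer Lemma 1 to sums of bounded variables.

**Lemma 3.** *Let $L\ge2$ and $v\ge12\log(mL)$. Let $z_b$, $b\in[L]^2$, be independent. Suppose that each is a sum of independent centred variables bounded by one, and has variance at most $v$. With probability at least $1-4(mL)^{-2}$,*
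$$\max\{M(z),M(-z)\}\le C\sqrt v\,\big(\log^{3/4}L+\sqrt{\log m}\big).$$

*Proof.* Bernstein's inequality gives $\Pr\{|z_b|>u\}\le2e^{-u^2/(3v)}$ for $u\le v$. Hence $z'_b=z_b\mathbb 1\{|z_b|\le v\}$ has sub-Gaussian norm at most $C\sqrt v$. Also $z'=z$ except with probability $2L^2e^{-v/3}\le2(mL)^{-2}$.

We have $|\mathbb Ez'_b|\le\sqrt{2v}\,e^{-v/6}$ and $|U|/\mathrm{per}(U)\le L$. Centring $z'$ therefore changes $M(\pm z')$ by at most $\sqrt v$.

We use Talagrand's comparison inequality [19, Sections 8.5–8.6]. If $X$ has independent centred coordinates of sub-Gaussian norm at most $\rho$, then, with probability at least $1-2e^{-u^2}$,
$$\sup_{t\in T}|\langle X,t\rangle|\le C\rho\Big(\mathbb E\sup_{t\in T}\langle g,t\rangle+u\sup_{t\in T}\|t\|_2\Big).$$
Take $T=\{\mathbb 1_U/\mathrm{per}(U)\}$, whose elements have norm at most $1/4$. Set $u^2=2\log(mL)$ and apply Lemma 1. ∎

*Proof of Theorem 2 for $d=2$.* Let $\delta\le1/5$ be a small constant, and take $C_0\ge2\delta^{-2}$. Let $L_0\ge2$ be the largest power of two with $\log L_0\le(\delta^2\mu)^{2/3}$. Put $L=\min\{L_0,R\}$.

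Let $s\le R/L$ be a power of two, chosen below. Group the cells into *blocks* $b$ of side $s$, and the blocks into *superblocks* $G$ of side $sL$. For $Q\in b\subset G$,
$$\mathbb 1_{A_y}(Q)=\big[\mathbb 1_{A_y}(Q)-\theta_y(b)\big]+\big[\theta_y(b)-\theta_y(G)\big]+\theta_y(G).$$
Accordingly, write $\sum_y\xi_y(A_y)=T_1+T_2+T_3$. Put $P=\sum_y|\partial A_y|$.

*Fine scales.* If $s=1$, then $T_1=0$. In general, fix the features and a value of $\tau$, and put $w_y(Q)=\mathbb 1_{A_y}(Q)-\theta_y(b)$. With these weights fixed, $T_1$ is a sum over test points of independent centred variables bounded by $2$. Its variance $V$ satisfies
$$V\le C\mu\sum_{y,Q}w_y(Q)^2\le C\mu sP,$$
by $|w_y|\le1$ and (4).

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\vartheta T_1-\vartheta^2V)\le1$ for $0<\vartheta\le1/2$. Sum this over the values of $\tau$ and apply Jensen's inequality. For the actual transcript we obtain $\mathbb E[\vartheta T_1-\vartheta^2V]\le K$. Taking $\vartheta=\delta/s$ gives
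$$\mathbb ET_1\le Ks/\delta+C\delta\mu\,\mathbb EP.\tag{5}$$

*Middle scales.* Fix $G$ and $y$, and identify the blocks of $G$ with $[L]^2$. Put $z_b=\xi_y(b)$ and $w_b=\theta_y(b)-\theta_y(G)$, and extend $w$ by zero to $\mathbb Z^2$. Integrating over the level sets of $w$ gives
$$\sum_bz_bw_b\le\max\{M(z),M(-z)\}\,\mathrm{TV}_{\mathbb Z^2}(w).$$

At either end of a row or column, $|w|$ is at most its average along that line plus its variation along the line. By (4), this implies $\mathrm{TV}_{\mathbb Z^2}(w)\le C\,\mathrm{TV}_{[L]^2}(w)$.

For adjacent blocks $b,b'$, match each cell of $b$ with its translate in $b'$. This bounds $|w_b-w_{b'}|$ by $1/s$ times the number of edges of $\partial A_y$ inside $b\cup b'$. Writing $\partial_GA_y$ for the edges of $\partial A_y$ inside $G$, we conclude that
$$\mathrm{TV}_{\mathbb Z^2}(w)\le C|\partial_GA_y|/s.$$

Apply Lemma 3, given the features, with $v=C\mu s^2$. Its hypothesis holds because $\log(mL)\le2\delta^2\mu$. Both $\log^{3/4}L$ and $\sqrt{\log m}$ are at most $\delta\sqrt\mu$. On the event of that lemma, therefore,
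$$\sum_bz_bw_b\le C\delta\mu|\partial_GA_y|.$$
On its complement, use $\sum_bz_bw_b\le\sum_b|z_b|$. By Cauchy–Schwarz, this contributes at most $2L\sqrt v/m$ in expectation. Summing over the $m$ labels and the $(R/sL)^2$ superblocks gives
$$\mathbb ET_2\le C\delta\mu\,\mathbb EP+C\sqrt\mu\,R^2/(sL).\tag{6}$$

*Coarse scales.* By (3), $\mathbb ET_3\le C\sqrt{\mu\log m}\,R^2/(sL)$.

Fix $\delta$ so that the perimeter terms in (5) and (6) are absorbed by the penalty in (1). The expectation on the right of (1) is then at most
$$CKs\,\mathbb 1\{s>1\}+C\sqrt{\mu\log m}\,R^2/(sL).\tag{7}$$
The second term is always at most $CN/(sL)$. When $sL=R$, it is also at most $C\sqrt{N\log m}$.

If $R\le L_0$, take $s=1$. Then (7) is at most $C\sqrt{N\log m}$. Otherwise $L=L_0$, and we put $s_*=\sqrt{N/(KL)}$.

- If $s_*<2$, take $s=1$. Then (7) is at most $CN/L$, and $N/L\le2\sqrt{KN/L}$.
- If $s_*\ge2$, take the largest power of two $s\le\min\{s_*,R/L\}$. Then (7) is at most $C\sqrt{KN/L}+C\sqrt{N\log m}$, and $\sqrt{KN/L}\le N/L$.

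In all cases, (7) is at most $C\sqrt{N\log m}+C\psi(K)/\sqrt{L_0}$. Since $L_0\ge\frac12\exp((\delta^2\mu)^{2/3})$, the planar bound follows. ∎

#### Dimension three and higher

The next lemma says that, for the purpose of finding rare fluctuations, $k$ queries do little better than inspecting $K$ sets. Its proof uses the cut-and-paste identity of communication complexity [15], which was applied to statistical estimation in [16].

**Lemma 4.** *Fix the features, a deterministic $k$-query algorithm and a label $y$. Let $v\ge1$, let $V_1,\dots,V_q\subset[n]$ be disjoint with $|V_j|\le mv$, and put $Z_j=\sum_{i\in V_j}\zeta_{i,y}$. For $C\sqrt v\le t\le v$,*
$$\sum_{j=1}^q\mathbb E\big(|\mathbb E[Z_j\mid\tau]|-2t\big)_+\le C\min\{K,q\}\,t\,e^{-ct^2/v},$$
*with absolute constants.*

*Proof.* Split $[n]$ into two parts by fair coins, independently of the labels. Let $\tau'$ record, for each query, the number of robustly correct predictions in each part. It determines $\tau$ and has at most $e^{2K}$ values.

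A value of $\tau'$ determines all the queries. For a fixed split, the labelings that produce it therefore form a product set. Consequently, the labels of the two parts remain independent given $\tau'$.

Let $I_j$ be the mutual information between $\tau'$ and the labels in $V_j$, given the split. These groups of labels are independent, so $\sum_jI_j\le2K$.

Fix $j$ and write $Z=Z_j=Z^{(1)}+Z^{(2)}$ according to the split. For $u\ge t$, define the events $F_e=\{|Z^{(e)}|\ge u/4\}$, $e=1,2$. For every split, Bernstein's inequality bounds their probabilities $p_1,p_2$, and also $\Pr\{|Z|\ge u\}$, by
$$p(u)=2\exp\big(-cu^2/(v+u)\big).$$
Let $F$ be any event determined by $\tau$.

*Step 1: both parts are rarely atypical on $F$.* Fix the split. Assume $p_1p_2>0$, since otherwise (8) below is trivial for this split. Put $a_e=\Pr\{F_e\mid\tau'\}/p_e$. The two parts are independent both before and after conditioning on $\tau'$, so
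$$\mathbb Ea_1=\mathbb Ea_2=\mathbb E[a_1a_2]=1.$$
It follows that
$$\mathbb E(\sqrt{a_1a_2}-1)^2=\mathbb E(\sqrt{a_1}-\sqrt{a_2})^2\le2\sum_{e=1}^2\mathbb E(\sqrt{a_e}-1)^2\le2\sum_{e=1}^2\mathbb E[a_e\log a_e].$$
The last step bounds squared Hellinger distance by relative entropy.

Now $p_e\mathbb E[a_e\log a_e]$ is one of the two nonnegative terms in the mutual information between $\mathbb 1_{F_e}$ and $\tau'$. It is thus at most the information between $\tau'$ and the labels in $V_j$, for this split. Furthermore,
$$\Pr(F\cap F_1\cap F_2)=p_1p_2\,\mathbb E[\mathbb 1_Fa_1a_2],\qquad a_1a_2\le2+2(\sqrt{a_1a_2}-1)^2.$$
Combining these facts and averaging over the split gives
$$\Pr(F\cap F_1\cap F_2)\le8p(u)\big(\Pr(F)+I_j\big).\tag{8}$$

*Step 2: a large fluctuation splits evenly.* Fix labels with $|Z|\ge u$. Over the random split, $Z^{(1)}-Z^{(2)}$ has mean zero and variance $\sum_{i\in V_j}\zeta_{i,y}^2\le|Z|+2v$. Since $|Z|\ge C\sqrt v$, Chebyshev's inequality gives $|Z^{(1)}-Z^{(2)}|\le|Z|/2$ with probability at least $1/2$. In that case both $F_1$ and $F_2$ occur. The event $F$ depends only on the labels, so (8) yields
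$$\Pr\big(F\cap\{|Z|\ge u\}\big)\le16p(u)\big(\Pr(F)+I_j\big).\tag{9}$$

*Step 3: integration.* Put $\eta=\int_t^\infty p(u)\,du$. For $u\ge t$ we have $u^2/(v+u)\ge ut/(2v)$, which gives $\eta\le Cte^{-ct^2/v}$. In particular, $16\eta\le t$ when $t/\sqrt v$ is large enough.

Choose $F=\{|\mathbb E[Z\mid\tau]|>2t\}$. By Jensen's inequality and (9),
$$\mathbb E\big(|\mathbb E[Z\mid\tau]|-2t\big)_+\le\mathbb E\big[\mathbb 1_F(|Z|-t)_+\big]-t\Pr(F)\le16\eta I_j.$$
The left side is also at most $\mathbb E(|Z|-t)_+\le\eta$. Summing each of these bounds over $j$ proves the lemma. ∎

*Proof of Theorem 2 for $d\ge3$.* Let $G_0$ be the whole grid, and let $B^*$ denote the parent of a dyadic box $B\ne G_0$. Telescoping gives
$$\xi_y(A_y)=\theta_y(G_0)\xi_y(G_0)+\sum_{B\ne G_0}\xi_y(B)\big(\theta_y(B)-\theta_y(B^*)\big).\tag{10}$$
By (3), the first terms, summed over $y$, have expectation at most $C\sqrt{N\log m}$.

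Condition on the features. The numbers $\theta_y(B)$ are functions of $\tau$. Inside expectations, we may therefore replace $\xi_y(B)$ by $\hat\xi_y(B)=\mathbb E[\xi_y(B)\mid\tau]$.

Applying (4) on the parent boxes gives, for each dyadic side length $\ell$,
$$\sum_{B\text{ of side }\ell}|\theta_y(B)-\theta_y(B^*)|\le C\ell^{1-d}|\partial A_y|.$$
Put $t_\ell=\delta\mu\ell^{d-5/4}$, with $\delta$ a small constant. Since $|\theta_y(B)-\theta_y(B^*)|\le1$, the last sum in (10), with $\hat\xi_y$ in place of $\xi_y$, is at most
$$C\delta\mu|\partial A_y|\sum_\ell\ell^{-1/4}+\sum_\ell\ \sum_{B\text{ of side }\ell}\big(|\hat\xi_y(B)|-2t_\ell\big)_+ .\tag{11}$$
The sum of $\ell^{-1/4}$ over powers of two converges. We can thus fix $\delta$ so that the first term is absorbed by the penalty in (1).

For each $\ell$, apply Lemma 4 to the test points outside $\mathcal B$, grouped by boxes of side $\ell$. Take $v=C\mu\ell^d$ and $t=t_\ell$. Then $t\le v$, and $d\ge3$ gives
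$$t^2/v=c\delta^2\mu\ell^{d-5/2}\ge c\delta^2\mu\sqrt\ell .$$
The hypotheses therefore hold when $C_0$ is large. There are at most $R^d\le CN$ boxes, so the second term of (11) has expectation at most
$$C\min\{K,N\}\sum_\ell\mu\ell^de^{-c\mu\sqrt\ell}\le C\min\{K,N\}e^{-c'\mu}.$$
Summing over labels costs a factor $m\le e^{\mu/C_0}$, which is absorbed when $C_0$ is large. Substitution in (1) completes the proof. ∎

### 3.2 Lower bounds

This section uses only the density bounds and part (b) of Assumption 1.

One query gives a baseline. Query the constant classifier $1$, keep it if its accuracy is at least $1/m$, and otherwise output the constant classifier $2$. Constant classifiers are robust everywhere. By [3], for $n\ge m$ this achieves
$$n\,\mathrm{Bias}\ge\sqrt N/4.\tag{12}$$
The condition $n\ge m$ holds whenever $\mu\ge1$.

For a region $U$ of the cube, let $f_U$ predict $2$ on $\bigcup_{x_i\in U}\mathcal U(x_i)$ and $1$ elsewhere. Put
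$$\Delta(U)=n\,\mathrm{Acc}_{\mathcal U}(f_U;S)-n\,\mathrm{Acc}_{\mathcal U}(f_\emptyset;S).$$
Test points in $U$ have corrupted label $2$ under $f_U$. Those farther than $\beta r$ from $U$ have corrupted label $1$. We call the rest of the cube the *collar* of $U$. Since $f_\emptyset$ has expected robust accuracy $1/m$, an algorithm that outputs $f_U$ certifies $n\,\mathrm{Bias}\ge\mathbb E\Delta(U)$.

---

**Algorithm 1** $\mathcal A^{plane}(q,L)$

1. Divide the unit square into $q^2$ equal superblocks. Divide each superblock into $L^2$ square blocks of side $sr$, where $s=1/(rqL)$.
2. Query $f_\emptyset$, and query $f_b$ for every block $b$. Set $\tilde z_b=\Delta(b)+\frac1m\#\{i:\kappa(f_b)(x_i)=\perp\}$.
3. In each superblock, find a possibly empty set $U$ of blocks maximizing $\tilde z(U)-\Lambda\,\mathrm{per}(U)$, where $\Lambda=6\beta^3\mu s$.
4. Output $f_{U^*}$, where $U^*$ is the union of the selected blocks.

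---

**Theorem 3.** *Suppose that Assumption 1 holds with $d=2$, and that $\mu\ge1$. Then*
$$n\,\mathrm{Bias}\ge c\sqrt N+c\,\psi(k)e^{-C\mu^{2/3}}.$$

*Proof.* We first analyse Algorithm 1 for $s\ge1$. Put
$$z_b=\sum_{x_i\in b}\big(\mathbb 1\{Y_i=2\}-\mathbb 1\{Y_i=1\}\big).$$
For a side $e$ of a block, let $H_e$ count the points with label $1$ within distance $\beta r$ of $e$. This count is binomial, with mean at most $2\beta^2\mu(s+2\beta)\le\Lambda$. Hence $\mathbb E(H_e-\Lambda)_+\le\sqrt\Lambda$.

*Measurement error.* Step 2 subtracts from $\Delta(b)$ its mean given the features. Given the features, $\tilde z_b-z_b$ is thus a centred sum over the test points in the collar of $b$. Its terms are independent, and each has variance at most $2/m$. The collar contains at most $4m\Lambda$ test points in expectation. Therefore $\mathbb E|\tilde z_b-z_b|\le\sqrt{8\Lambda}$.

*Gain of a superblock.* Every point in the collar of $U^*$ is within $\beta r$ of a boundary side of one of the selected sets. Consequently,
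$$\Delta(U^*)\ge\sum_{\text{superblocks}}\Big[z(U)-\sum_{e\text{ on the boundary of }U}H_e\Big].$$
For one superblock, define
$$\Psi(z)=\max_{U\subset[L]^2}\big[z(U)-\Lambda\,\mathrm{per}(U)\big].$$
This function is convex and $1$-Lipschitz in $\ell_1$. The corresponding bracket is at least
$$\Psi(z)-2\|\tilde z-z\|_1-\sum_e(H_e-\Lambda)_+,$$
where $e$ runs over all block sides in the superblock. Its expectation is therefore at least $\mathbb E\Psi(z)-CL^2\sqrt{\mu s}$.

*Gaussian approximation.* Let $W_b$ count the points of $b$ with label $1$ or $2$. Then $\rho_b^2:=\mathbb EW_b\ge\rho^2:=2\mu s^2/\beta$.

Given all the $W_b$, the $z_b$ are independent sums of $W_b$ fair signs. The Wasserstein distance between a sum of $W$ fair signs and $N(0,W)$ is at most an absolute constant [20]. We may thus couple $z$ with i.i.d. standard Gaussians $g_b$, independent of the $W_b$, so that $\mathbb E|z_b-\sqrt{W_b}\,g_b|\le C$. Also,
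$$\mathbb E|\sqrt{W_b}-\rho_b|\le\mathbb E|W_b-\rho_b^2|/\rho_b\le1.$$
The Lipschitz property and Jensen's inequality now give
$$\mathbb E\Psi(z)\ge\mathbb E\Psi\big((\rho_bg_b)_b\big)-CL^2\ge\mathbb E\Psi(\rho g)-CL^2.$$

We have $\Psi(\rho g)\ge\rho M(g)-\Lambda$. This is trivial if the right side is negative, and otherwise follows by using the set that attains $M(g)$.

Choose $L=\lceil\exp(C_2\mu^{2/3})\rceil$ with $C_2\ge1$ large. By Lemma 1,
$$\mathbb E\Psi(\rho g)\ge c\sqrt\mu\,s\log^{3/4}L-\Lambda\ge2\mu s.$$
If $s\ge C_3L^4$ with $C_3$ large, all the errors together are at most $\mu s$. Each superblock then gains at least $\mu s$ in expectation.

*Choice of $q$.* Put
$$q=\Big\lfloor\min\Big\{\frac{\sqrt{k-1}}L,\ \frac1{C_3rL^5}\Big\}\Big\rfloor .$$
If $q\ge1$, the algorithm uses $q^2L^2+1\le k$ queries and has $s\ge C_3L^4$. Since $1/r=\sqrt{N/\mu}$,
$$n\,\mathrm{Bias}\ge q^2\mu s=q\sqrt{\mu N}/L\ge c\,\psi(k)/L^6.$$
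If $q=0$, then $\min\{\sqrt k,\sqrt N\}\le C\sqrt\mu\,L^5\le CL^6$, and (12) gives the same bound. Averaging this bound with (12) proves the theorem. ∎

In higher dimensions, it suffices to make independent local decisions.

---

**Algorithm 2** $\mathcal A^{local}(V_1,\dots,V_q)$

1. Query $f_\emptyset,f_{V_1},\dots,f_{V_q}$.
2. Output $f_U$, where $U$ is the union of the regions $V_j$ with $\Delta(V_j)>0$.

---

**Theorem 4.** *Suppose that Assumption 1 holds with $d\ge3$, and that $\mu\ge1$. Then*
$$n\,\mathrm{Bias}\ge c\sqrt N+c\min\{k,N\}e^{-C\mu}+c\,\psi(k)e^{-C\lambda}.$$

*Proof.* It suffices to obtain each term separately. The first is (12). If $k=1$, or if $r$ exceeds a small constant so that $N\le C\mu$, then (12) also dominates the other two terms. Assume from now on that $k\ge2$ and that $r$ is small.

*Separated sites.* Choose $q\le k-1$ disjoint cubes $G_j$ of side $(2\beta+2)r$, with
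$$q\ge c\min\{k,r^{-d}\}\ge c\min\{k,N\}/\mu.$$
Let $V_j$ be the cube of side $r$ concentric with $G_j$. Relabelling $V_j$ affects only test points in $G_j$, and those points are unaffected by the other sites. Algorithm 2 therefore gains exactly $\sum_j\Delta(V_j)_+$.

A given example lies in $G_j$ and has label $1$ with probability $p\le\min\{1/2,C\mu/n\}$. There is no such example with probability $(1-p)^n\ge e^{-C\mu}$. Given this event, $V_j$ contains a point with label $2$ with probability at least $1-e^{-\mu/\beta}\ge c$. When both events occur, $\Delta(V_j)\ge1$. The expected gain is at least $cqe^{-C\mu}$, which gives the second term.

*Isolated points.* Let $I$ be the set of test points with no other test point within distance $\beta r$. Since $r$ is small,
$$\mathbb E|I|\ge n\big(1-\beta(2\beta r)^d\big)^{n-1}\ge ne^{-C\lambda}.$$
If $I$ is nonempty, divide it into $q=\min\{k-1,|I|\}$ groups $V_j$, each of size at least $|I|/(2q)$, and run Algorithm 2. Relabelling an isolated point affects no other test point, so the gains again add.

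Given the features, $\Delta(V_j)$ is a sum of $|V_j|$ independent fair signs, each retained independently with probability $2/m$. Symmetry, Jensen's inequality and Khintchine's inequality give
$$\mathbb E\Delta(V_j)_+\ge\frac1m\sqrt{|V_j|/2}.$$
The total conditional gain is therefore at least
$$\frac{\sqrt{q|I|}}{2m}\ge\frac{|I|}{2m}\sqrt{\frac{\min\{k-1,n\}}n}.$$
Take expectations, and use $m\le\lambda\le e^\lambda$ and $\psi(k)\le\min\{\sqrt{kn},n\}$. This gives the third term. ∎

*Proof of Corollary 1.* If $\mu\ge C_0\log m$, the upper bound follows from Theorem 2 and $\min\{K,N\}\le\psi(K)$. Otherwise $\lambda$ is bounded in terms of $d,\beta,m$. Hoeffding's maximal inequality over the transcripts then gives the sufficient bound $n\,\mathrm{Bias}\le\min\{\sqrt{Kn},n\}$.

For $\mu\ge1$, the lower bound follows from Theorems 3 and 4. For $\mu<1$, increase the parameter $r$ to $(m/n)^{1/d}\le1$ without changing $\mathcal U$. Assumption 1(b) remains true, so the proofs of those theorems apply with $\mu=1$. ∎

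## 4 Conclusion

For features with a density bounded above and below in a fixed dimension $d\ge2$, and for $\mu\ge C_0\log m$, we have characterized the robust overfitting bias up to logarithmic factors and constants in exponents. In the plane, the square-root dependence on the number of queries persists at a stretched-exponential discount. In higher dimensions, it survives only on an exponentially small set of test points. The remaining gain is linear in the number of queries and exponentially small in $\mu$.
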